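# The Complexity of Finding the Function That Pays for the Lunch

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If a search algorithm $A$ beats an algorithm $B$ on a function $f$, then every focused set containing $f$ also contains a function on which $B$ beats $A$. We ask how hard it is to find such a function when the algorithms are deterministic, non-repeating, given as circuits, and run for $m$ steps, with $m$ in unary.

For a performance measure given as a circuit, the problem is PPADS-complete. For monotone measures that ignore the order of the samples, it lies in PLS ∩ PPADS. It is complete for that class for the median on every codomain with at least two values, and for the mean on two-valued functions. It takes polynomial time for the best value found. One random bit per algorithm makes the expected mean and expected median on two-valued functions PPADS-complete. If the algorithms can only be run and not inspected, the median requires exponentially many runs in the worst case.

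**Keywords:** No Free Lunch, focused sets, total search problems

## 1. INTRODUCTION

This paper treats No Free Lunch as a computational problem. We are given two algorithms and a function on which the first performs better. We must produce a function on which the second performs better. We call such a function a *reversal*.

The question comes from the Focused No Free Lunch theorems of Whitley and Rowe [13]. They show that a gain on a benchmark is repaid within a *focused set*, on which the two algorithms produce the same traces. They also try to construct the functions that repay it. They succeed when the two runs interact benignly, and otherwise propose a heuristic, BUILD.TRACES, that extends a chain of traces until it closes. A focused set may be too large to list. But can we always find even one function on which the winner loses?

A reversal always exists and is easy to check, so the answer lies among the classes of total search problems. It depends on how performance is measured. In the table, $m$ is the number of steps and $q\ge2$ is the size of the codomain. The algorithms are circuits, deterministic except in the last row.

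| Performance measure | Finding a reversal |
|---|---|
| Best value, or $k$th best for fixed $k$ | polynomial time |
| Mean, $q\ge m+2$ | polynomial time |
| Mean, $q=2$ | (PLS ∩ PPADS)-complete |
| Median, every $q$ | (PLS ∩ PPADS)-complete |
| Given as a circuit | PPADS-complete |
| Given as a circuit; exhaustive runs; reversal required in the smallest focused set containing $f$ | PSPACE-hard |
| Expected mean or median, $q=2$, one random bit per algorithm | PPADS-complete |

The class PLS ∩ PPADS contains, for example, the problem of finding the approximate stationary points sought by gradient descent on a bounded domain [5]. A general efficient method for reversing a comparison of medians would solve that problem too.

### 1.1 Background

Wolpert and Macready [14] proved that all non-repeating algorithms have the same distribution of traces over all functions. Schumacher, Vose and Whitley [12] showed that the sets with this property are those closed under permutation. For two exhaustive algorithms, Whitley and Rowe [13] identified the smallest focused set containing $f$ as the *orbit* of $f$ under $\mathrm{tr}_B^{-1}\circ\mathrm{tr}_A$, where $\mathrm{tr}_A$ maps a function to its trace under $A$. Duéñez-Guzmán and Vose [4] give further existence results for arbitrary benchmarks.

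On the constructive side, Droste, Jansen and Wegener [3] show that an algorithm which does well on a function does badly on many simple modifications of it. Their result concerns the time one algorithm takes to find an optimum. Oltean [10] poses the task of finding a function on which one given algorithm beats another, and evolves such functions experimentally. I know of no earlier analysis of the complexity of this task.

The proofs borrow several tools. Section 2.2 uses a Feistel round from cryptography. The potential in Section 2.3 was suggested by Forman's theorem that a decision tree induces an acyclic matching on the Boolean cube [6]. Section 2.4 uses the reflected Gray code and Bennett's method of writing a new state before erasing the old one [2].

### 1.2 A Five-Point Example

Let the domain have five points, the codomain be $\{0,1\}$, and $m=4$. Each algorithm skips one point. Its score is the number of ones it samples. Lemma 4 will show that there are algorithms with the following behavior.

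| Values at points 1–4 | $A$ skips | $B$ skips |
|---|---|---|
| 1010 | 4 | 5 |
| 1011 | 4 | 3 |
| 1001 | 2 | 3 |
| 1101 | 2 | 1 |
| 0101 | 3 | 1 |
| 0111 | 3 | 4 |
| 0110 | 5 | 4 |
| any other | 5 | 5 |

In rows two to six the algorithms skip different points, but those points have equal values. So $A$ wins on 10101, $B$ wins on 01101, and the other thirty functions are ties. A chain of ties joins the win to the loss. We will see that such a chain can be exponentially long and can carry out a computation.

## 2. THE REVERSAL PROBLEM

Let $X$ be an ordered set of $N$ points and let $Y=\{0,\dots,q-1\}$. The numbers $N$ and $q$ are given in binary, and $m\le N$ is given in unary.

An algorithm is a circuit that maps the values seen so far to the next point. An invalid or repeated point is replaced by the least unvisited one. We write $\mathrm{tr}_A(g)\in Y^m$ for the sequence of values that $A$ sees on $g$, and $S_A(g)$ for the set of points it samples.

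A *measure* is a map $\varphi:Y^m\to\mathbb Q$, either computable in polynomial time or given as a circuit. Larger is better, and $\varphi(A,g)$ means $\varphi(\mathrm{tr}_A(g))$. The median is the $\lceil m/2\rceil$th largest entry.

A function is described by a default value and a list of exceptions. Two runs involve at most $2m$ points, so $2m$ exceptions suffice. Any other efficiently evaluable description can be converted to this form without changing the runs.

**DEFINITION 1.** *REVERSAL is the following problem. Given $A,B,\varphi$ and $f$ with $\varphi(A,f)>\varphi(B,f)$, find $g$ with $\varphi(A,g)<\varphi(B,g)$.*

A *system of lines* is a directed graph without loops in which all in-degrees and out-degrees are at most one. It is given by a circuit that returns the predecessor and successor of a vertex, where they exist. A *source* has only a successor, and a *sink* has only a predecessor. The system is *layered* if its vertices are pairs $(t,x)$ and every edge increases $t$ by one. We use three known facts. In each, a source is given.

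* **(F1)** Finding a sink is PPADS-complete [1, 11].
* **(F2)** Finding a sink in a layered system is complete for PLS ∩ PPADS, also called SOPL [8, Theorem 2 and Remark 1].
* **(F3)** Finding the sink on the line of the given source is PSPACE-hard [7, 11].

Here PLS is the class of problems that reduce to finding a local optimum when states, costs and improving moves can be handled in polynomial time [9].

### 2.1 Following the Traces

When $m<N$, a trace of one algorithm need not determine a trace of the other. This is why undetermined values appear in BUILD.TRACES. We can remove them by letting the algorithms run a little longer.

Fix algorithms $C_1,\dots,C_s$ and put $M=\min(N,sm)$. Let $U(g)$ consist of all the points they sample on $g$, together with the least further points needed to reach size $M$. The *record* of $g$ is its restriction to $U(g)$. Records can be recognized by running the algorithms. We regard a record as a function by giving it the default value 0.

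**LEMMA 1.** *For each $C\in\{C_1,\dots,C_s\}$ there is a bijection $\beta_C$ from records to $Y^M$ such that $\beta_C(g)$ begins with $\mathrm{tr}_C(g)$. Both $\beta_C$ and its inverse are computable in polynomial time.*

**PROOF.** Let $C^+$ run $C$, then run the other algorithms while reusing known values, and then sample the least unvisited points until it has sampled $M$. It samples exactly $U(g)$, without repetition. Let $\beta_C(g)$ be its trace. Given $t\in Y^M$, answer the queries of $C^+$ with the entries of $t$ in turn. This produces the unique record with trace $t$. □

**LEMMA 2.** *REVERSAL is in PPADS. If $m=N$, a reversal in the orbit of $f$ can be found in polynomial space.*

**PROOF.** Let $\psi(t)=1$ if $\varphi(t)\ge\varphi(A,f)$, and $\psi(t)=0$ otherwise. Then $\psi(A,f)=1$ and $\psi(B,f)=0$, and every reversal for $\psi$ is a reversal for $\varphi$.

Apply Lemma 1 to $A,B$ and replace $f$ by its record. The permutation $z=\beta_B^{-1}\circ\beta_A$ of the records satisfies
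$$\psi(B,z(g))=\psi(A,g).$$
Draw an edge from $g$ to $z(g)$ whenever $\psi(A,g)=1$. The out-degree of $g$ is $\psi(A,g)$ and its in-degree is $\psi(B,g)$. After deleting loops, we have a system of lines in which $f$ is a source and every sink is a reversal.

If $m=N$, then $z=\mathrm{tr}_B^{-1}\circ\mathrm{tr}_A$, so following the line from $f$ stays in the orbit. □

A *path-search* algorithm [13] visits a fixed sequence of points.

**COROLLARY 1.** *For two path-search algorithms, REVERSAL takes polynomial time for every measure.*

**PROOF.** Now $U(g)$ is a fixed set, and $z$ rearranges values by a fixed permutation of that set. From its cycles we can compute its order $\omega\le M!$ and any of its powers. Put $h(i)=\psi(B,z^i(f))$. Then $h(1)=1$ and $h(\omega)=0$. Bisection finds an $i$ with $h(i)=1$ and $h(i+1)=0$, and $z^i(f)$ is a reversal. □

### 2.2 Arbitrary Measures

What happens if just one of the algorithms uses its history?

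**THEOREM 1.** *REVERSAL is PPADS-complete when the measure is given as a circuit. This holds even if $q=2$, $m=N$ and $B$ is a path-search algorithm. Under the same restrictions, finding a reversal in the orbit of $f$ is PSPACE-hard.*

**PROOF.** Take a system of lines on $\{0,1\}^n$ with source $v_0$. Identify $W=\{0,1\}^n\times\{+,-\}$ with $\{0,1\}^{n+1}$. Define $\pi:W\to W$ as follows.

* $\pi(v,+)=(v',+)$ if $v$ has successor $v'$, and $\pi(v,+)=(v,-)$ if it has none.
* $\pi(v,-)=(v',-)$ if $v$ has predecessor $v'$, and $\pi(v,-)=(v,+)$ if it has none.

Thus $\pi$ travels along each line and back. It is a permutation, and both it and its inverse are easy to compute. Let
$$K=\{(v,+): v\text{ has a predecessor}\}.$$
We have $y\in K$ and $\pi(y)\notin K$ exactly when $y=(v,+)$ for a sink $v$.

Let $m=N=4(n+1)$ and group the points in consecutive pairs. A pair with values 01 or 10 encodes a bit. A function or trace consisting of such pairs encodes some $(x,y)\in W^2$.

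Algorithm $B$ samples the points in order, so its trace is the function itself. Algorithm $A$ samples the second half first. If that half encodes some $y$, then $A$ samples the first half pair by pair, reversing the $i$th pair exactly when bit $i$ of $\pi^{-1}(y)\oplus\pi(y)$ is 1. Otherwise it samples the first half in order. On the function $(x,y)$, its trace is
$$(y,\ x\oplus\pi^{-1}(y)\oplus\pi(y)).$$
Writing $[y]$ for $(\pi^{-1}(y),y)$, we obtain $\mathrm{tr}_A([y])=[\pi(y)]$.

Let $\varphi$ be 1 on the traces $[y]$ with $y\in K$, and 0 on all others. Then $A$ wins on $f=[(v_0,+)]$. The reversals are exactly the functions $[(v,+)]$ with $v$ a sink. The only one in the orbit of $f$ comes from the sink on the line of $v_0$. Apply (F1), (F3) and Lemma 2. □

### 2.3 Measures That Ignore Order

The measure in Theorem 1 was built for the reduction. The usual summary statistics have more structure.

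**DEFINITION 2.** *A measure is a* monotone statistic *if it is nondecreasing in each entry and unchanged when the entries are permuted.*

For these measures there is a second proof that a reversal exists, and it uses no counting. Let $a_1,\dots,a_m$ and $b_1,\dots,b_m$ be the points that $A$ and $B$ sample on $g$. For $0\le j\le m$, let $H_j$ be the set of the first $m$ distinct points in the list
$$a_1,\dots,a_j,\ b_1,\dots,b_m.$$
Let $\varphi_j(g)$ be the measure of the values of $g$ on $H_j$. Then $\varphi_0(g)=\varphi(B,g)$ and $\varphi_m(g)=\varphi(A,g)$. We say that $g$ has an *ascent* at $j$ if $\varphi_j(g)>\varphi_{j-1}(g)$, and a *descent* at $j$ if $\varphi_j(g)<\varphi_{j-1}(g)$.

**LEMMA 3.** *Let $\varphi$ be a monotone statistic and let $g$ have an ascent at $j$. Then $H_j$ is obtained from $H_{j-1}$ by replacing a point $y$ with $a_j$, where $g(y)<g(a_j)$. Exchanging the values at $y$ and $a_j$ gives a function $g'$ with a descent at $j$. The trace $\mathrm{tr}_A(g')$ agrees with $\mathrm{tr}_A(g)$ before step $j$ and has the value $g(y)$ at step $j$.*

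**PROOF.** Let $l$ be least such that $\{a_1,\dots,a_{j-1},b_1,\dots,b_l\}$ has $m$ elements. Put
$$y=b_l,\qquad L=\{a_1,\dots,a_{j-1},b_1,\dots,b_{l-1}\}.$$
Then $|L|=m-1$ and $H_{j-1}=L\cup\{y\}$. If $a_j$ were in $H_{j-1}$, we would have $H_j=H_{j-1}$ and no ascent. Hence $a_j\notin H_{j-1}$ and $H_j=L\cup\{a_j\}$. Monotonicity gives $g(y)<g(a_j)$.

The functions $g$ and $g'$ agree on $L$. So on $g'$, algorithm $A$ again begins with the points $a_1,\dots,a_j$, and $B$ again begins with $b_1,\dots,b_l$. This gives the claim about the trace. It also shows that the sets $H_{j-1}$ and $H_j$ are unchanged. Their multisets of values have been exchanged, so the ascent has become a descent. □

This suggests the following procedure.

```
SWAP.DOWN
1  g = f
2  while g has an ascent
3      apply the exchange of Lemma 3 at the first ascent
4  return g
```

**THEOREM 2.** *For a monotone statistic, SWAP.DOWN returns a reversal, and REVERSAL lies in PLS ∩ PPADS.*

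**PROOF.** Each exchange makes $\mathrm{tr}_A(g)$ lexicographically smaller, so the loop ends. It runs at least once because $f$ has an ascent. The final function therefore has a descent and no ascent, which gives $\varphi_0(g)>\varphi_m(g)$.

For membership in PLS, first set $f$ to zero outside $S_A(f)\cup S_B(f)$. The states are the functions that have at most $2m$ nonzero values and have an ascent or a descent. The cost is $\mathrm{tr}_A(g)$ read in base $q$, and the move is line 3. By Lemma 3, each move leads to a cheaper state. Every state without a move is a reversal. Membership in PPADS is Lemma 2. □

In two cases we can do better.

**THEOREM 3.** *(a) For the $k$th best value, a reversal can be obtained from $f$ by at most $\sum_{i=1}^k\binom mi$ exchanges, each found in polynomial time. In particular, $m$ exchanges suffice for the best value.*

*(b) For the mean with $q\ge m+2$, REVERSAL takes polynomial time.*

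**PROOF.** (a) Call a value *good* if it is at least $\varphi(A,f)$. Run SWAP.DOWN with the monotone statistic that is 1 when at least $k$ entries are good, and 0 otherwise. Its output is also a reversal for $\varphi$.

Form a binary word of length $m$ by marking the first $k$ steps at which $A$ sees a good value, or all such steps if there are fewer. At an ascent $j$, the set $H_{j-1}$ has fewer than $k$ good values, $g(a_j)$ is good, and $g(y)$ is not. Thus step $j$ is marked before the exchange and unmarked after it, while earlier marks stay the same. The word decreases lexicographically, and there are only $\sum_{i=0}^k\binom mi$ such words.

(b) Start with $g=f$, so that $S_A(g)\ne S_B(g)$. Changing values outside $S_A(g)$ preserves this inequality. Indeed, the run of $A$ is unchanged, and $B$ still reaches the same first point outside $S_A(g)$. By symmetry, changing values outside $S_B(g)$ also preserves it.

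For $i=1,\dots,m+1$, do the following, recomputing the runs after each change.

1. Give the value $i$ to every point outside $S_A(g)$.
2. If all values on $S_A(g)\setminus S_B(g)$ are below $i$, stop.
3. Otherwise, choose a point of $S_A(g)\setminus S_B(g)$ with value at least $i$ and give it the value 0.

If we stop, then $B$ wins, because the two set differences have the same positive size and $S_B(g)\setminus S_A(g)$ has value $i$ throughout.

The point chosen in step 3 has never been overwritten. Earlier rounds wrote only values below $i$, and the current round wrote only outside $S_A(g)$. Just $m$ points escape step 1 of the first round, so step 3 occurs at most $m$ times. □

### 2.4 Algorithms That Almost Always Tie

Could the median be equally easy? To show that it is hard, we generalize the example of Section 1.2. The difficulty is that an algorithm must decide to skip a point without seeing its value.

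**DEFINITION 3.** *A system of lines on the words $\{0,\dots,r-1\}^d$ is* steered *if it comes with an efficiently computable rule assigning a direction, up or down, to every sequence of fewer than $d$ digits, with the following property. Each edge $w\to w'$ changes exactly one digit, say digit $i$, and changes it in the direction assigned to $w_1\dots w_{i-1}$.*

Write $\mathrm{out}(w)$ and $\mathrm{in}(w)$ for the degrees of $w$, and put $\delta(w)=\mathrm{out}(w)-\mathrm{in}(w)$.

Consider a domain with $dr$ *digit points* $(i,c)$, where $1\le i\le d$ and $0\le c<r$, and one *spare point* $p$. Let $E(w)=\{(i,w_i):1\le i\le d\}$. Let $f_w$ be 1 on $E(w)\cup\{p\}$ and 0 elsewhere.

**LEMMA 4.** *From a steered system one can efficiently construct algorithms $A,B$ that take $dr$ steps on this domain, with $q=2$, such that:*

1. *on $f_w$, they sample $d+\mathrm{out}(w)$ and $d+\mathrm{in}(w)$ ones respectively;*
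2. *on every other function, they sample equally many ones.*

*Each run looks up the neighbors of at most one word.*

**PROOF.** Each algorithm will skip exactly one point.

Algorithm $A$ first decodes a word $w$. Having found $w_1,\dots,w_{i-1}$, it scans the points $(i,c)$ in increasing order of $c$ if that prefix is assigned "up", and in decreasing order otherwise. It stops at the first 1 and takes that $c$ as $w_i$. If some scan finds no 1, or if $w$ has no successor, it samples all remaining digit points and skips $p$.

Otherwise let $w\to w'$ change digit $i$, and put $v=(i,w'_i)$. Because the system is steered, $v$ lies beyond the place where the $i$th scan stopped, so it has not been sampled. Now $A$ samples all remaining digit points except $v$. If the ones it has seen are exactly $E(w)$, it samples $p$ and skips $v$. If not, it samples $v$ and skips $p$.

Algorithm $B$ is defined in the same way from the system with all edges and all directions reversed. That system is also steered, since the ends of an edge share the prefix before the changed digit.

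Let $T$ be the set of digit points with value 1. For an edge $w\to w'$, algorithm $A$ decodes $w$ both when $T=E(w)$ and when $T=E(w)\cup E(w')$. Algorithm $B$ decodes $w'$ both when $T=E(w')$ and when $T=E(w)\cup E(w')$. By construction, these are the only cases in which either skips a digit point. The skipped values are therefore as follows.

| $T$ | Value skipped by $A$ | Value skipped by $B$ |
|---|---|---|
| $E(w)\cup E(w')$ for an edge $w\to w'$ | 1 | 1 |
| $E(w)$ | 0 if $\mathrm{out}(w)=1$, otherwise $g(p)$ | 0 if $\mathrm{in}(w)=1$, otherwise $g(p)$ |
| any other set | $g(p)$ | $g(p)$ |

They can differ only when $T=E(w)$ and $g(p)=1$, that is, when $g=f_w$. This function has $d+1$ ones, and both claims follow. □

The example in Section 1.2 is the case $d=r=2$ with the line $00\to01\to11\to10$.

We next pass to order statistics and larger codomains. Let $q\ge2$ and suppose that
$$k>d,\qquad m\ge dr+k,\qquad N>m. \tag{1}$$
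Add $m-dr$ *padding points* to the domain above, and ignore any further points of $X$. The padding is *correct* if its first $k-d-1$ points have value $q-1$ and the rest have value $q-2$. On the digit points and the spare point, read $q-1$ as 1 and every other value as 0. A function *represents* $w$ if its padding is correct and it reads as $f_w$.

**LEMMA 5.** *Given a steered system and parameters satisfying (1), one can efficiently construct $m$-step algorithms such that, when $\varphi$ is the $k$th best value,*
$$\varphi(A,g)-\varphi(B,g)=\begin{cases}\delta(w)&\text{if $g$ represents $w$,}\\0&\text{if $g$ represents no word.}\end{cases}$$
*If $q=2$, the same identity holds when $\varphi$ is the sum of the sampled values.*

**PROOF.** Both algorithms sample the padding first. If it is incorrect, both sample all the digit points, and they tie. Otherwise they continue as in Lemma 4. There are at least $k$ padding points, so the $k$th best value is at least $q-2$. It equals $q-1$ exactly when at least $d+1$ of the later samples read as 1. Both statements now follow from Lemma 4. □

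It remains to show that steered systems can express any layered system.

**LEMMA 6.** *Let $r\ge3$. A layered system with layers $0\le t<r^n$ and labels $x\in\{1,\dots,r-1\}^n$ can be turned into a steered system with $d=3n$. Its sources and sinks correspond bijectively to the original sources and sinks, and the correspondence is efficiently computable without consulting the system. The neighbors of a word can be computed by looking up at most one original vertex.*

**PROOF.** The first $n$ digits of a word form a clock. Let $t_1,\dots,t_n$ be the base-$r$ digits of $t$, most significant first. Let $P_i$ be the integer with digits $t_1\dots t_{i-1}$, with $P_1=0$. Clock digit $i$ is $t_i$ if $P_i$ is even, and $r-1-t_i$ otherwise. This reflected Gray code is a bijection, and its first $i-1$ digits determine $P_i$.

When $t$ increases by one, some $t_i$ increases by one and all later digits pass from $r-1$ to 0. Each $P_j$ with $j>i$ increases by one, and the others are unchanged. Hence only clock digit $i$ changes. It goes up if $P_i$ is even and down otherwise, and we assign it that direction.

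The remaining digits form two registers $R_0,R_1$ of length $n$. At time $t$, call $R_{t\bmod 2}$ *old* and the other register *new*. Old digits are directed down and new digits up. These directions depend only on the clock. Write $\langle t,x,y\rangle$ for the word with time $t$, old register $x$ and new register $y$.

Represent the vertex $(t,x)$ by $\langle t,x,0^n\rangle$. Replace each edge $(t,x)\to(t+1,y)$ by the path
$$\langle t,x,0^n\rangle\to\cdots\to\langle t,x,y\rangle\to\cdots\to\langle t,0^n,y\rangle\to\langle t+1,y,0^n\rangle.$$
The first part writes $y$ one digit at a time from the left. The second part erases $x$ in the same way. The last edge changes only the clock, since the two registers exchange names. Every edge follows its assigned direction.

An interior word of this path has a nonzero new register, so it represents no original vertex. It contains either $x$ in full in its old register or $y$ in full in its new register. Since the original degrees are at most one, it determines the original edge. The paths therefore have disjoint interiors, and we have merely subdivided the edges and added isolated words.

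To find the neighbors of a word with time $t$, look up $(t,x)$ if its old register is a label $x$. Otherwise look up $(t+1,y)$ if its new register is a label $y$ and $t+1<r^n$. In every other case the word is isolated. □

### 2.5 The Median and the Mean

**THEOREM 4.** *For every $q\ge2$, REVERSAL for the median is complete for PLS ∩ PPADS. For $q=2$, so is REVERSAL for the mean.*

**PROOF.** Membership is Theorem 2. For hardness, take an instance of (F2) and choose $n$ so that it has at most $3^n$ layers and $2^n$ labels. Apply Lemma 6 with $r=3$. Then apply Lemma 5 with $d=3n$, $k=9n$ and $m=18n$. These parameters satisfy (1) for any $N>m$, and the $k$th best value is the median.

Let $f$ represent the word of the given source. Then $A$ wins on $f$, and every reversal represents a sink. When $q=2$, the same holds for the sum and hence for the mean. □

The construction also gives bounds that need no complexity assumption. A *black-box procedure* receives $f$ but learns about $A$ and $B$ only by running them. During a run it chooses the value returned at each step. It may be randomized, and on every instance it must find a reversal with probability at least $1/2$.

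**THEOREM 5.** *Let $q\ge2$ and $N>m$.*

*(a) For the median, and for the mean when $q=2$, a black-box procedure needs $\Omega(2^{m/18})$ runs in the worst case.*

*(b) For the $k$th best value with $4\le k\le m/4$, it needs*
$$\Omega\!\left((\lfloor m/k\rfloor-2)^{\lfloor(k-1)/3\rfloor}\right)$$
*runs in the worst case, and $2(em/k)^k$ runs suffice.*

**PROOF.** The upper bound follows from Theorem 3(a). That procedure makes two runs on each function it examines, and $\sum_{i=0}^k\binom mi\le(em/k)^k$.

For (a), assume $m\ge18$ and take $r=3$, $n=\lfloor m/18\rfloor$ and $k=\lceil m/2\rceil$. For (b), take $r=\lfloor m/k\rfloor-1$ and $n=\lfloor(k-1)/3\rfloor$. In both cases (1) holds with $d=3n$.

Let $D=(r-1)^n$ be the number of labels. Consider the single line with vertices $(t,x_t)$ for $0\le t<r^n$, where $x_0$ is fixed and the other labels are independent and uniform. Apply Lemmas 6 and 5. The starting function does not depend on the random labels, each run can be simulated with one lookup, and a reversal reveals the last vertex of the line.

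Suppose a procedure makes at most $Q$ runs, where $Q+1\le D/4$. Count its answer as lookup $Q+1$. Just before lookup $i$, reveal $x_0,\dots,x_i$ for free. Call lookup $i$ *lucky* if it hits the line in a layer beyond $i$. A correct answer is lucky, since $r^n-1\ge D>Q+1$.

Condition on everything seen before lookup $i$, with no lucky lookup so far. Each $x_t$ with $t>i$ is then uniform on the labels not yet tried in its layer, and there are at least $D-Q$ of these. The probability of any lucky lookup is therefore at most
$$\frac{Q+1}{D-Q}\le\frac13.$$
Thus more than $D/4-1$ runs are needed. □

For $q=2$ and $N=m+1$, the algorithms in this proof sample the same multiset of values on all but two functions. Knowing one of the two does not make the other easy to find.

### 2.6 One Random Bit

Now let $A$ toss a fair coin and run one of two deterministic algorithms $A_0,A_1$. Let $B$ likewise choose between $B_0,B_1$. They are compared by expected performance. The coin removes the restriction to layered systems.

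**THEOREM 6.** *For such algorithms and $q=2$, finding a reversal is PPADS-complete for both the expected mean and the expected median.*

**PROOF.** Replace the mean by the sum, so that $\varphi$ takes values in $\{0,\dots,m\}$.

For membership, apply Lemma 1 to all four algorithms. For each $c\in\{0,1\}$ and $t\in Y^M$, draw $\varphi(t_1,\dots,t_m)$ parallel edges from $\beta_{A_c}^{-1}(t)$ to $\beta_{B_c}^{-1}(t)$. A record $g$ has out-degree $\varphi(A_0,g)+\varphi(A_1,g)$ and in-degree $\varphi(B_0,g)+\varphi(B_1,g)$. Its edges can be listed in a fixed order in polynomial time.

Split each record into $2m$ copies, giving the $i$th copy the $i$th incoming and $i$th outgoing edge where these exist. Delete loops. This is a system of lines. Some copy of the record of $f$ is a source, and every sink is a copy of a reversal.

For hardness, take any system of lines with vertices in $\{1,2\}^n$. We construct two steered systems on pairs of registers, with $r=3$ and $d=2n$. Registers are written and erased one digit at a time, as in Lemma 6.

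* In system 0, the first register goes down and the second goes up. For each edge $x\to y$, there is a path from $(x,0^n)$ through $(x,y)$ to $(0^n,y)$.
* In system 1, the directions are reversed. For each $y$ with a predecessor, there is a path from $(0^n,y)$ through $(y,y)$ to $(y,0^n)$.

Within each system the paths are disjoint, because every word on a path has a full register that identifies the path.

Let $\delta_0,\delta_1$ be the degree differences in the two systems. Both vanish at interior and unused words, and they cancel at each $(0^n,y)$. At $(x,0^n)$, their sum is $\mathrm{out}(x)-\mathrm{in}(x)$ in the original system.

Obtain $A_c,B_c$ from system $c$ by Lemma 5, with $k=6n$ and $m=12n$. The expected advantage of $A$ is $(\delta_0(w)+\delta_1(w))/2$ on a function representing $w$, and zero on all other functions. The given source yields a function on which $A$ wins, and every reversal yields a sink. Apply (F1). □

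## 3. DISCUSSION AND CONCLUSIONS

Focused No Free Lunch guarantees that a gain is repaid, and its chains of traces lead to a function that repays it. For general measures, finding any such function is exactly as hard as finding the end of a line in an arbitrary system of lines. For monotone statistics and deterministic algorithms, a reversal also exists for a second reason: a sequence of exchanges must terminate. The median is complete for the class of problems that admit both arguments.

This limits what any implementation of BUILD.TRACES can do. Unless every problem in PLS ∩ PPADS can be solved in polynomial time, no general efficient procedure produces even one function that reverses a comparison of medians. A comparison of best values, in contrast, can always be reversed by at most $m$ exchanges.

These are worst-case results. The hard pairs of algorithms were built for the purpose, and both algorithms in a pair sample nearly the same points. The results do not say that reversals are hard to find for any particular pair of heuristics in common use.

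One case remains open. The mean is complete for PLS ∩ PPADS when $q=2$ and easy when $q\ge m+2$. The hardness proof does not extend directly to $q=3$, because a third value placed at a skipped point breaks the tie. I do not know the complexity for $3\le q\le m+1$.
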